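\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lema}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\bs\varepsilon}
\newcommand{\te}{\bs\theta}
\newcommand{\hd}{\widehat{\bs d}}
\newcommand{\hte}{\widehat{\bs\theta}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\bf Coordinatewise Tapering and the Gaussian Semiparametric Estimator
when the Long-Run Covariance Matrix is Singular}
\author{Claude}
\date{Autonomous unpublished manuscript}

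\begin{document}
\maketitle

\begin{abstract}
The Gaussian semiparametric estimator (GSE) of Pumi and Lopes (2012) lets each
coordinate of a fractionally integrated vector process have its own data taper.
We ask what this freedom is good for, and show that it removes the assumption
that the long-run covariance matrix is positive definite. We first determine
what happens without it. In the absence of ordinary cointegration, the GSE based
on $m$ periodogram ordinates is consistent if and only if $m$ times the smallest
eigenvalue of that matrix diverges. At a generic singular matrix it converges in
law to a random vector that exceeds the true parameter in every coordinate. Under
cointegration it can converge to a value that is too small, whichever common
taper is used. Linearly independent tapers, in contrast, give a
$\sqrt m$-consistent and asymptotically normal estimator at every rank. One
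explicit choice loses no efficiency in the nonsingular case and requires no
knowledge of the rank.
\end{abstract}

\section{Introduction}

Let $q\ge2$, let $\mathcal B$ denote the backward shift, and suppose that we
observe $\bs X_1,\dots,\bs X_n$ from the fractionally integrated process
\begin{equation}\label{model}
\bs X_t-\E(\bs X_t)=\diag\big\{(1-\mathcal B)^{-d_r^0}\big\}\bs Y_t,\qquad
\bs d_0=(d_1^0,\dots,d_q^0)'\in(-1/2,1/2)^q .
\end{equation}
Here $\bs Y_t$ has short memory, with long-run covariance matrix
$G_0=2\pi f_{\bs Y}(0)$. The aim is to estimate $\bs d_0$ from the first $m=o(n)$
Fourier frequencies without a parametric model for $\bs Y_t$.

For a single series, the GSE, or local Whittle estimator, goes back to K\"unsch
(1987), and Robinson (1995) showed that its asymptotic variance is $1/(4m)$.
Lobato (1999) found that joint estimation lowers the variance when the coordinates
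are correlated. Shimotsu (2007) lowered it further by using the phase of the cross
spectra of \eqref{model}. Pumi and Lopes (2012) then replaced the periodogram in
Shimotsu's objective function by other spectral estimators. All three multivariate
papers assume that $G_0$ is positive definite, although the gain from joint
estimation is greatest when the coordinates are highly correlated.

The matrix $G_0$ is singular when the series are fractionally cointegrated and,
more generally, when there are fewer long-run shocks than series. Two approaches
are in use. Robinson and Yajima (2002) and Nielsen and Shimotsu (2007) estimate
the memory parameters one at a time, giving up the gain. Robinson (2008) and
Shimotsu (2012) write the cointegrating relation into the objective function, so
that its form must be specified. Relations between series of unequal memory, known
as unbalanced cointegration, are likewise modeled explicitly by Hualde (2014) and
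de Truchis et al.\ (2019). It is recognized that inference designed for nonsingular
$G_0$ is invalid under cointegration; see the introduction of Robinson (2008). We
know of no result, however, that says how close to singular $G_0$ may be, what
Shimotsu's estimator converges to when it fails, or whether another spectral
estimator would repair it.

The last question is prompted by a detail in Pumi and Lopes (2012). Their tapered
periodogram has a separate taper $h_r$ for each coordinate, although their
simulations use equal ones. Unequal tapers weaken the estimated cross spectra and
so appear only to discard information. \emph{Can they do anything that the
periodogram, or a common taper, cannot?}

Our answer has two parts. First, we find where and how the usual estimators fail.
For the periodogram, the threshold for the smallest eigenvalue is exactly of order
$1/m$ (Theorem \ref{threshold}). At a generic singular $G_0$ the limit is random and
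is determined by leakage from the two ends of the sample (Theorem \ref{random}).
Under cointegration no common taper helps (Theorem \ref{coint}). Second, we prove
a central limit theorem for coordinatewise tapers with no condition on the rank of
$G_0$ (Theorem \ref{clt}). Fixed tapers give consistency for all $G_0$ exactly when
they are linearly independent. It is even enough to give each coordinate slightly
more weight on its own $q$-th of the sample. The resulting estimator is always
$\sqrt m$-consistent and has Shimotsu's limit law when $G_0$ is nonsingular. At a
generic singular $G_0$ of rank at least two, its asymptotic variance is strictly
below that of the univariate estimators (Theorem \ref{stair}).

Section 2 defines the estimator. Section 3 treats consistency under a common
taper, and Section 4 treats asymptotic normality under general tapers. Section 5
works out two families of tapers and Section 6 concludes. The proofs are collected
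in Appendix A.

\section{Preliminaries}

We write $A'$ for the transpose, $A^*$ for the conjugate transpose, $\odot$ for the
Hadamard product and $\succeq$ for the positive semidefinite order. Also
$\one=(1,\dots,1)'$, and $D_{\bs a}$ is the diagonal matrix with diagonal $\bs a$.
The letter $C$ denotes constants that do not depend on $n$.

Let $\lambda_j=2\pi j/n$ and
$\Lambda_j(\bs d)=\diag\{\lambda_j^{-d_r}e^{\im(\pi-\lambda_j)d_r/2}\}$. Given real
functions $h_1,\dots,h_q$ on $(0,1]$, put $h=\diag\{h_r\}$ and
\[
\bs w_T(\lambda)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^n
h(t/n)(\bs X_t-\overline{\bs X})e^{\im t\lambda},\qquad
f_n(\lambda)=\bs w_T(\lambda)\bs w_T(\lambda)^* .
\]
The tapers may depend on $n$. Throughout, they satisfy the following condition.
\begin{itemize}
\item[\textbf D.] Each $h_r$ is left-continuous, and its sup-norm and total
variation are bounded uniformly in $n$.
\end{itemize}
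The estimator $\hd$ is any measurable minimizer over
$\Theta=[-1/2+\epsilon_1,1/2-\epsilon_2]^q$, where $\epsilon_1,\epsilon_2>0$, of
\[
S(\bs d)=\log\det\widehat G(\bs d)-\frac2m\sum_{r=1}^qd_r\sum_{j=1}^m\log\lambda_j,
\qquad
\widehat G(\bs d)=\frac1m\sum_{j=1}^m
\re\big[\Lambda_j(\bs d)^{-1}f_n(\lambda_j)\big(\Lambda_j(\bs d)^{-1}\big)^*\big],
\]
with $\log0=-\infty$. Consistency will mean consistency of every such minimizer.
For $h=I$ this is the estimator of Shimotsu (2007). In general it is the tapered
estimator of Pumi and Lopes (2012), with the sample mean removed and with the sign
of the exponent in $\bs w_T$ chosen to agree with $\Lambda_j$. Rescaling a taper or
a coordinate only adds a constant to $S$, so we do not normalize the tapers.

It is convenient to work with $\te=\bs d-\bs d_0\in[-1,1]^q$. Set
\[
\bs\xi_j=\sqrt{2\pi}\,\Lambda_j(\bs d_0)^{-1}\bs w_T(\lambda_j),\qquad
z_j=\log\frac jm+\im\,\frac{\lambda_j-\pi}2,\qquad
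\ell_m=\frac1m\sum_{j=1}^m\log\frac mj ,
\]
so that $\ell_m=1+O(m^{-1}\log m)$. Then $S(\bs d_0+\te)$ differs by a constant from
\begin{equation}\label{Ln}
L_n(\te)=\log\det\Gamma_n(\te)+2\ell_m\sum_{r=1}^q\theta_r,\qquad
\Gamma_n(\te)=\frac1m\sum_{j=1}^m
\re\big[e^{z_jD_{\te}}\bs\xi_j\bs\xi_j^*e^{\bar z_jD_{\te}}\big],
\end{equation}
and $\hte=\hd-\bs d_0$ minimizes $L_n$.

We use four matrix inequalities (see Horn and Johnson, 2013). Let $A,B\succeq0$ be
real. Then $A\odot B\succeq0$ (Schur) and $\det(A\odot B)\ge\det A\prod_rB_{rr}$
(Oppenheim). The determinant of $A$ is at most the product of those of two
complementary diagonal blocks (Fischer). If $A$ is nonsingular, then
$A\odot A^{-1}\succeq I$ (Fiedler).

\section{Consistency of the estimator}

To describe nearly singular systems, we let the long-run covariance matrix depend
on $n$.
\begin{itemize}
\item[\textbf{A1}.] $\bs Y_t=U_n\eps_t+\bs V_t$, where $\{\eps_t\}$ is a fixed
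i.i.d.\ sequence in $\R^q$ with mean zero, covariance $I$ and finite fourth moments.
The real $q\times q$ matrices $U_n$ converge to a matrix $U$ whose rows
$\bs u_1',\dots,\bs u_q'$ are nonzero. We put $G_n=U_nU_n'$ and $G_0=UU'$.
\item[\textbf{A2}.] $\{\bs V_t\}$ is centered and weakly stationary, and
$\|f_{\bs V}(\lambda)\|\le C|\lambda|^{2\alpha}$ on $[-\pi,\pi]$ for some
$\alpha\in(0,2]$.
\item[\textbf{A3}.] $\bs d_0$ is an interior point of $\Theta$.
\item[\textbf{A4}.] $\eta_n:=1/m+m^{1+2\alpha}/n^{2\alpha}\to0$.
\end{itemize}
Some results also use the next condition.
\begin{itemize}
\item[\textbf{A5}.] For each number $d$, the vectors $\bs u_r$ with $d^0_r=d$ are
linearly independent.
\end{itemize}

\begin{rmk}
The process $\bs V_t$ may depend on $\{\eps_t\}$ in any way. A linear filter of
$\{\eps_t\}$ with transfer function $U+O(|\lambda|^\alpha)$ satisfies
\textbf{A1}--\textbf{A2}. This covers VARFIMA processes with $\alpha=1$ and
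VARFIMA$(0,\bs d,0)$ processes with $\alpha=2$. Independence is stronger than the
martingale difference condition of Shimotsu (2007), while \textbf{A4} is his
bandwidth condition without the logarithms. Assumption \textbf{A5} excludes
ordinary cointegration, that is, cointegration among coordinates of equal memory.
It holds automatically when the $d_r^0$ are distinct.
\end{rmk}

Fix $\delta$ with $\max_r|d_r^0|<\delta<1/2$. Let $H_n=(\int_0^1h_rh_s)_{r,s=1}^q$ be
the Gram matrix of the tapers, and put
\[
J_n(y)=h(y)G_nh(y),\qquad M_n=\int_0^1J_n(y)\,dy=G_n\odot H_n,\qquad
\bs v_j=\frac1{\sqrt n}\sum_{t=1}^nh(t/n)U_n\eps_te^{\im t\lambda_j}.
\]

\begin{lema}\label{dft}
Assume \textbf{A1}--\textbf{A4}. There is $c>0$ such that the following hold for
$1\le j,l\le m$.
\begin{itemize}
\item[\rm(a)] $\bs\xi_j=\bs v_j+\bs\rho_j+\tilde{\bs\rho}_j$, where $\bs\rho_j$ is
linear in $\{\eps_t\}$ and
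\[
\E|\bs\rho_j|^2\le C/j,\qquad \|\E(\bs\rho_j\bs v_j^*)\|\le Cj^{\delta-1},\qquad
(\E|\tilde{\bs\rho}_j|^2)^{1/2}\le C\eta_n^cj^{-1/2}+Cj^{\delta-1}.
\]
When $h=I$, the term $Cj^{\delta-1}$ can be omitted from the third bound.
\item[\rm(b)] $\E\big\|\sum_{j\le l}(\bs\xi_j\bs\xi_j^*-M_n)\big\|\le C\sqrt l$.
\end{itemize}
\end{lema}

The leakage $\bs\rho_j$ is normally negligible. For $h=I$, however, it is the
leading term in the null directions of $G_n$. To describe its limit, let $\bs W$ be
a standard Brownian motion in $\R^q$ and define $\bs Z=(Z_1,\dots,Z_q)'$ by
\begin{equation}\label{Z}
Z_r(x)=\frac1{\sqrt\pi}\int_0^\infty\psi_{d_r^0}(xy)\,\bs u_r'\,d\bs W(y),\qquad
\psi_d(y)=\frac{\sin\pi d}{\pi}\,e^{-\im\pi d/2}
\int_0^\infty\frac{e^{-ys}s^{-d}}{s-\im}\,ds .
\end{equation}

\begin{lema}\label{edge}
Assume \textbf{A1}--\textbf{A4} and $h=I$, and put $\bs e_j=\sqrt m(\bs\xi_j-\bs v_j)$.
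\begin{itemize}
\item[\rm(a)] $\E|\bs e_j|^2\le Cm/j$ and $\E|\bs Z(x)|^2\le C/x$. The function
$x\mapsto\bs e_{\lceil mx\rceil}$ converges in law to $\bs Z$ in $L^2((0,1],x\,dx)$.
\item[\rm(b)] As $\kappa\downarrow0$, the matrix
$|\log\kappa|^{-1}\int_\kappa^1\re[\bs Z\bs Z^*]\,dx$ converges almost surely to a
nonrandom matrix. Under \textbf{A5}, the limit is positive definite on $\ker G_0$.
\end{itemize}
\end{lema}

The first theorem gives the exact range of validity of Shimotsu's estimator.

\begin{thm}\label{threshold}
Assume \textbf{A1}--\textbf{A4} and $h=I$. Let $\gamma_n$ be the smallest eigenvalue
of $G_n$.
\begin{itemize}
\item[\rm(a)] If $m\gamma_n\to\infty$, then $\hd\overset{\P}{\to}\bs d_0$.
\item[\rm(b)] If \textbf{A5} holds and $m\gamma_n$ is bounded, then
$\lim_{\epsilon\downarrow0}\limsup_n\P(|\hd-\bs d_0|\le\epsilon)=0$.
\end{itemize}
Under \textbf{A5}, $\hd$ is consistent if and only if $m\gamma_n\to\infty$.
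\end{thm}

Call $G_0$ \emph{irreducible} if, however the coordinates are split into two
nonempty groups, the ranks of the two diagonal blocks add up to more than
$\rank G_0$. Such a matrix is singular. Every $G_0$ of rank one is irreducible, and
so is a generic $G_0$ of any rank $p<q$. We write $N$ for a $q\times(q-p)$ matrix
whose columns are an orthonormal basis of $\ker G_0$.

\begin{thm}\label{random}
Assume \textbf{A1}--\textbf{A5} with $U_n=U$ and $h=I$, and let $G_0$ be irreducible
of rank $p$. Put $\bar\tau=1/2-\epsilon_2-\max_rd_r^0$. Then
\[
\hd\overset d\longrightarrow\bs d_0+\tau^*\one,
\]
where $\tau^*$ is the almost surely unique minimizer over $(0,\bar\tau]$ of
\begin{equation}\label{F}
2q\tau-p\log(1+2\tau)
+\log\det\int_0^1x^{2\tau}\re\big[N'\bs Z(x)\bs Z(x)^*N\big]\,dx .
\end{equation}
In particular $\tau^*>0$ almost surely. The support of its law is the whole
interval $[0,\bar\tau]$.
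\end{thm}

\begin{rmk}
Consider the design simulated by Pumi and Lopes (2012), a bivariate Gaussian
VARFIMA$(0,\bs d,0)$ process with $d_1^0\ne d_2^0$, and take $m\to\infty$ with
$m=o(n^{4/5})$. If the innovation correlation $\varrho_n$ tends to 1, Shimotsu's
estimator is consistent exactly when $m(1-\varrho_n)\to\infty$. At $\varrho_n=1$ it
still estimates $d_1^0-d_2^0$ consistently, but it overstates both parameters by
the same random amount. Yet each coordinate is an ordinary ARFIMA process. The
reason is that the leakage has relative power of order $1/j$, so the objective
function treats it as an additional, more persistent series.
\end{rmk}

Ordinary cointegration can produce an error of the opposite sign.

\begin{thm}\label{coint}
Let $\bs X_t=T_1\bs X_t^{(1)}+T_2\bs X_t^{(2)}$, where $(T_1,T_2)$ is a nonsingular
$q\times q$ matrix, $T_1$ has $p$ columns and $T_1T_1'$ is irreducible. Suppose that
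the stacked process $(\bs X_t^{(1)},\bs X_t^{(2)})$ satisfies
\textbf{A1}--\textbf{A4} with $U_n=I$, with memory $d$ in its first $p$ coordinates
and $d-b<d$ in the others. Thus $\bs X_t$ has $\bs d_0=d\one$. If $h_1=\dots=h_q$ is
any fixed nonzero taper, then
\[
\hd\overset{\P}{\longrightarrow}(d+\tau_b)\one,
\]
where $\tau_b$ is the root in $(-1/2,\infty)$ of
$p/(1+2\tau)+(q-p)/(1+2b+2\tau)=q$. It satisfies $-b<\tau_b<0$.
\end{thm}

For $q=2$ the root is $\tau_b=(\sqrt{1+4b^2}-1-2b)/4$, which is about $-0.13$ at
$b=0.4$.

\section{Asymptotic normality of the estimator}

By Lemma \ref{dft}, the matrix that enters the objective function is
$M_n=G_n\odot H_n$. Schur's inequality gives
\begin{equation}\label{schur}
M_n\succeq\lambda_{\min}(H_n)\,(G_n\odot I),
\end{equation}
so the choice of tapers alone can make it nonsingular. We allow $M_n$ to approach
a singular matrix slowly.
\begin{itemize}
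\item[\textbf B.] $M_n$ is nonsingular for large $n$, and
$\eta_n^c\|M_n^{-1}\|\to0$ for every $c>0$.
\end{itemize}
Let
\[
\Sigma(M)=4I+\Big(2+\frac{\pi^2}2\Big)(M\odot M^{-1}-I)\succeq4I .
\]
For nonsingular $G_0$, the covariance matrix found by Shimotsu (2007) is
$\Sigma(G_0)^{-1}$. Put also
\[
\Omega_n=\int_0^1\Big[\Big(2+\frac{\pi^2}2\Big)J_n\odot(M_n^{-1}J_nM_n^{-1})
+\Big(2-\frac{\pi^2}2\Big)(J_nM_n^{-1})\odot(M_n^{-1}J_n)\Big]dy
\]
and $\Xi_n=\Sigma(M_n)^{-1}\Omega_n\Sigma(M_n)^{-1}$.

\begin{thm}\label{clt}
Assume \textbf{A1}--\textbf{A4} and \textbf B. Then $\hd\overset\P\to\bs d_0$. If
$\Xi_n\to\Xi$, then
\[
\sqrt m\,(\hd-\bs d_0)\overset d\longrightarrow \mathcal N(\bs0,\Xi).
\]
\end{thm}

\begin{cor}\label{iff}
Let the tapers be fixed. Then $\hd$ is consistent for every process satisfying
\textbf{A1}--\textbf{A4} if and only if $h_1,\dots,h_q$ are linearly independent. In
that case $\sqrt m(\hd-\bs d_0)$ is asymptotically centered normal for every such
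process.
\end{cor}

\begin{rmk}
The process of Theorem \ref{coint} satisfies \textbf{A1}--\textbf{A2} with
$U=(T_1,0)$ and exponent $\min(\alpha,b)$, so \textbf{A4} requires a small bandwidth
when $b$ is small. For consistency alone one may replace $\eta_n$ by $1/m+m/n$ in
\textbf{A4} and \textbf B. The proof of Lemma \ref{dft} then gives the bound
$C(\sqrt l+l\lambda_m^\alpha)$ in part (b), which suffices for Steps 1 and 2 of the
proof of Theorem \ref{clt}.
\end{rmk}

\section{Two families of tapers}

\subsection{The Common Taper}

Let $G_0$ be nonsingular and let all tapers equal a fixed $h_1\ne0$. Then $J_n(y)$
is proportional to $M_n$, and Theorem \ref{clt} gives
\[
\Xi=\Phi\,\Sigma(G_0)^{-1},\qquad \Phi=\int_0^1h_1^4\Big/\Big(\int_0^1h_1^2\Big)^2 .
\]
This is the familiar cost of tapering (Dahlhaus, 1983; see Velasco, 1999, for the
univariate GSE). The factor is missing from Corollary 5.2 of Pumi and Lopes (2012),
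but it can be seen in their simulations. For the cosine bell,
$\sqrt\Phi=\sqrt{35/18}\approx1.39$. In their Table 5.1, with uncorrelated
innovations, $\bs d_0=(0.1,0.4)'$ and $m=\lfloor n^{0.85}\rfloor$, the ratios of
tapered to untapered standard deviations are $1.39$ and $1.32$.

\subsection{The Staircase Taper}

To avoid this cost, take tapers that are linearly independent but nearly flat:
\begin{equation}\label{staircase}
h_r(y)=\begin{cases}1+s_n,&(r-1)/q<y\le r/q,\\ 1,&\text{otherwise.}\end{cases}
\end{equation}
We require $0<s_n\to0$ and $\eta_n^c/s_n\to0$ for every $c>0$. If
$m=\lfloor n^a\rfloor$ with $0<a<2\alpha/(1+2\alpha)$, one may take $s_n=1/\log n$.
Here
\begin{equation}\label{ridge}
M_n=(1+2s_n/q)\,G_n+(s_n^2/q)\,G_n\odot I .
\end{equation}
The tapers thus shrink the spectral matrix toward its diagonal. Shrinkage as a
remedy for ill-conditioned spectral estimates is studied by B\"ohm and von Sachs
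(2009). In the present problem it decides whether $\hd$ is consistent.

\begin{thm}\label{stair}
Assume \textbf{A1}--\textbf{A4} and use the tapers \eqref{staircase}. Then
$\Xi_n\preceq(q/4)I$ and $\hd-\bs d_0=O_\P(m^{-1/2})$. If $U_n=U$, then $\Xi_n$ has a
limit $\Xi$ and $\sqrt m(\hd-\bs d_0)\overset d\to\mathcal N(\bs0,\Xi)$, whatever the
rank of $G_0$. The limit has the following form.
\begin{itemize}
\item[\rm(a)] If $G_0$ is nonsingular, then $\Xi=\Sigma(G_0)^{-1}$.
\item[\rm(b)] Let $G_0$ be irreducible of rank $p$, and let $\Pi$ be the orthogonal
projector onto the kernel of the associated correlation matrix. Then
\[
\Xi=\sigma^2\one\one',\qquad
\sigma^2=\frac{2q-p+q\sum_r\Pi_{rr}^2}{4q^2}.
\]
We have $\sigma^2=1/4$ if $p=1$, and $\sigma^2<1/4$ if $p\ge2$.
\end{itemize}
\end{thm}

For example, if $q=3$ and all long-run correlations equal $-1/2$, then
$\sigma^2=5/36$, against $9/36$ for the univariate estimators. In case (b) the
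differences $d_r^0-d_s^0$ are estimated with error $o_\P(m^{-1/2})$. Faster rates
for such differences are known when the long-run relation is modeled explicitly
(Hualde, 2014). Here it is not modeled at all.

\section{Conclusions}

When the long-run covariance matrix is singular or nearly so, the spectral
estimator used in the GSE determines its limit. With the periodogram, consistency
is lost once the smallest eigenvalue is of order $1/m$, and at a generic singular
matrix the limit is random. Under cointegration, every common taper can lead to the
same wrong value. Linearly independent tapers restore consistency and asymptotic
normality at all ranks, and the staircase tapers do so at no asymptotic cost in the
nonsingular case.

The results are asymptotic, and we have not studied the choice of $s_n$ in finite
samples. We do not claim that the variance in Theorem \ref{stair}(b) is the smallest
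possible.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lema}{0}
\section*{Appendix A: Proofs}

All the arguments apply equally along subsequences of $n$.

\subsubsection*{Proof of Lemma \ref{dft}:}

(a) Fix $r$ and write $d=d_r^0$, $\lambda=\lambda_j$ and
$(1-\mathcal B)^{-d}=\sum_la_l\mathcal B^l$. For $l\ge1$ the beta integral gives
$a_l=\pi^{-1}\sin(\pi d)\int_0^\infty e^{-ls}(e^s-1)^{-d}ds$. Hence, for $l\ge0$,
\[
\psi_{d,l}(\lambda):=(1-e^{\im\lambda})^d\sum_{t>l}a_te^{\im(t-l)\lambda}
=(1-e^{\im\lambda})^d\,\frac{\sin\pi d}\pi
\int_0^\infty\frac{e^{-ls}(e^s-1)^{-d}}{e^{s-\im\lambda}-1}\,ds .
\]
The integrand has modulus at most $Ce^{-(l+1)s/4}s^{-d}/(s+\lambda)$. Replace $s$ by
$\lambda s$ and use $s^{-d}/(1+s)\le\min(s^{-\delta},s^{\delta-1})$. With
$\Psi(y)=\min(y^{-\delta},y^{\delta-1})$, this gives
\begin{equation}\label{psi}
|\psi_{d,l}(\lambda)|\le C\Psi((l+1)\lambda),\qquad
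\psi_{d,l}(\lambda)\to\psi_d(y)\quad\text{as }\lambda\to0,\ l\lambda\to y>0,
\end{equation}
the limit following by dominated convergence. The function $\Psi$ is decreasing and
square integrable.

Let $\zeta_t$ be the $r$-th coordinate of $U_n\eps_t$. Comparing coefficients gives
the following decomposition, of the kind introduced by Phillips (1999):
\begin{equation}\label{phillips}
(1-e^{\im\lambda})^d\sum_{t=1}^{t_0}e^{\im t\lambda}(1-\mathcal B)^{-d}\zeta_t
=\sum_{t=1}^{t_0}e^{\im t\lambda}\zeta_t
+\sum_{l\ge0}\psi_{d,l}(\lambda)\big(\zeta_{-l}-e^{\im t_0\lambda}\zeta_{t_0-l}\big).
\end{equation}
By \textbf D, $h_r(t/n)$ is a linear combination of the indicators of
$\{t\le t_0\}$, $1\le t_0\le n$, whose coefficients have bounded absolute sum.
Define the $r$-th coordinate of $\bs\rho_j$ as $n^{-1/2}$ times the same combination
of the last term of \eqref{phillips}. Then
\[
\E|\bs\rho_j|^2\le\frac Cn\sum_{l\ge1}\Psi(l\lambda)^2\le\frac Cj,\qquad
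\|\E(\bs\rho_j\bs v_j^*)\|\le\frac Cn\sum_{l=1}^n\Psi(l\lambda)\le Cj^{\delta-1}.
\]

Three terms remain, and they make up $\tilde{\bs\rho}_j$. The contribution of
$\bs V_t$ has variance at most
\[
\frac{C\lambda^{2d}}n\int_{-\pi}^\pi\min\{n^2,(\omega-\lambda)^{-2}\}
|\omega|^{2\alpha-2d}d\omega
\le C\lambda^{2\alpha}+\frac Cj\lambda^{\min(2\alpha,1-2\delta)},
\]
as one sees by splitting at $|\omega|=\lambda/2$ and $|\omega|=2\lambda$. Since
$j\lambda_j^{2\alpha}\le C\eta_n$, this is $O(\eta_n^{2c}/j)$ for some $c>0$. Next,
the $r$-th diagonal entry of $\Lambda_j(\bs d_0)^{-1}$ equals
$(1-e^{\im\lambda})^d(1+O(\lambda^2))$, which contributes a variance
$O(\lambda^4)=O(\lambda^{2\alpha})$. Finally, the $r$-th sample mean has variance
$O(n^{2d-1})$, and $|\sum_th_r(t/n)e^{\im t\lambda}|\le Cn/j$. Centering therefore
contributes $O(j^{d-1})$ in root mean square, and nothing if $h=I$.

(b) A quadratic form in $\{\eps_t\}$ has variance at most $C$ times the sum of the
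squared moduli of its coefficients. The vectors
$(n^{-1/2}e^{\im t\lambda_j})_{t=1}^n$ are orthonormal. Hence, for any scalar linear
forms $y_j$ in $\{\eps_t\}$,
\begin{equation}\label{bessel}
\E\Big|\sum_{j\le m}\big(y_j\bs v_j^*-\E(y_j\bs v_j^*)\big)\Big|^2
\le C\sum_{j\le m}\E|y_j|^2 .
\end{equation}
Since $\E(\bs v_j\bs v_j^*)=M_n+O(1/n)$, the claim holds with $\bs v_j$ in place of
$\bs\xi_j$. By (a) and the Cauchy--Schwarz inequality,
$\E\|\bs\xi_j\bs\xi_j^*-\bs v_j\bs v_j^*\|\le Cj^{-1/2}$, and (b) follows. \qed

\subsubsection*{Proof of Lemma \ref{edge}:}

(a) The moment bounds follow from Lemma \ref{dft} and from $|\psi_d|\le C\Psi$. The
term $\sqrt m\tilde{\bs\rho}_{\lceil mx\rceil}$ tends to zero in probability in
$L^2(x\,dx)$. The $r$-th coordinate of $\sqrt m\bs\rho_j$ is
\[
\sqrt{\lambda_m/2\pi}\,\sum_{l\ge0}\psi_{d,l}(\lambda_j)(\zeta_{-l}-\zeta_{n-l}).
\]
By \eqref{psi}, the kernel
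$\psi_{d,\lfloor y/\lambda_m\rfloor}(\lambda_{\lceil mx\rceil})$ is dominated by
$C\Psi(xy)$, and so converges to $\psi_d(xy)$ in $L^2(x\,dx\,dy)$. The root mean
square norm of a sum of this form is at most $C$ times the $L^2$ norm of its kernel,
and the same holds for the integral in \eqref{Z}. It therefore suffices to treat
kernels that are step functions of $y$ with bounded support.

For these we need only the finite-dimensional convergence of
$\sqrt{\lambda_m}\sum_{0\le l\le y/\lambda_m}(\eps_{-l}-\eps_{n-l})$ to
$\sqrt2\,\bs W(y)$. This is the ordinary central limit theorem, because
$n\lambda_m\to\infty$ makes the two index ranges disjoint.

(b) The substitution $y=e^s$ shows that $e^{-t/2}\bs Z(e^{-t})$ is a stationary
moving average of Gaussian white noise. It is therefore ergodic, and the limit
exists and equals $\re\E[\bs Z(1)\bs Z(1)^*]$. Suppose that this quadratic form
vanishes at $\bs c\in\ker G_0$. Then $\sum_rc_r\psi_{d_r^0}(y)\bs u_r=0$ for all $y$.
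Uniqueness of Laplace transforms and linear independence of distinct powers of $s$
give
\begin{equation}\label{groups}
\sum_{r:\,d_r^0=d}c_r\bs u_r=0\qquad\text{for every }d\ne0 .
\end{equation}
Since $\sum_rc_r\bs u_r=0$, the same holds for $d=0$. By \textbf{A5}, $\bs c=0$. \qed

\subsubsection*{Reduction of Theorems \ref{threshold}--\ref{coint} to a deterministic problem:}

In all three theorems we can write $\bs\xi_j=U_n\bs w_j+\sigma_n\bs e_j$ with
$\sigma_n\to0$. Then $L_n$ is a function of the matrix-valued measure
\[
\mu_n=\frac1m\sum_{j=1}^m\binom{\bs w_j}{\bs e_j}\binom{\bs w_j}{\bs e_j}^{\!*}
\delta_{j/m},
\]
where $\delta_x$ is a unit mass at $x$. We check that, for suitable $R$ and $\tau_0$,
\begin{itemize}
\item[(i)] $\mu_n$ converges in law, in the vague topology on $(0,1]$, to
$\diag\{I,R(x)\}\,dx$;
\item[(ii)] $\int x^{2\tau}\tr d\mu_n=O_\P(1)$ for each $\tau>\tau_0$.
\end{itemize}

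For Theorems \ref{threshold} and \ref{random}, take
$\bs w_j=n^{-1/2}\sum_t\eps_te^{\im t\lambda_j}$, $\sigma_n=m^{-1/2}$,
$R=\bs Z\bs Z^*$ and $\tau_0=0$. Lemma \ref{edge}(a), together with Lemma
\ref{dft}(b) applied to $\{\eps_t\}$, gives (ii) and the diagonal blocks in (i). For
the off-diagonal block, let $\varphi$ be continuous with compact support in $(0,1]$.
The linear map
\[
g\mapsto\int_0^1\varphi(\lceil mx\rceil/m)\,\bs w_{\lceil mx\rceil}\,g(x)\,dx
\]
on $L^2(x\,dx)$ has norm $O_\P(1)$. At each fixed $g$ it is centered with variance
$O(1/m)$, because the $\bs w_j$ are uncorrelated. It thus tends to zero in
probability uniformly on compact sets, and the functions $\bs e_{\lceil mx\rceil}$
are tight.

For Theorem \ref{coint}, normalize $\int h_1^2=1$ and let $\bs\xi_j^{(1)}$ and
$\bs\xi_j^{(2)}$ be the normalized transforms of the stacked process. Then
$\bs\xi_j=T_1\bs\xi_j^{(1)}+\lambda_m^be^{bz_j}T_2\bs\xi_j^{(2)}$. Take $U_n=T_1$,
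$\bs w_j=\bs\xi_j^{(1)}$ and $\sigma_n=\lambda_m^b$. Lemma \ref{dft} gives (i) and
(ii) with $R(x)=x^{2b}T_2T_2'$ and $\tau_0=-1/2$.

Every subsequence has a further subsequence along which $\mu_n$, $\hte$ and the
variables in (ii) with rational $\tau$ converge jointly in law. By Skorokhod's
theorem we may assume that they converge almost surely. We therefore \emph{fix a
path} on which the convergence in (i) holds, the sequences in (ii) are bounded, and
$\hte\to\te^*$. It remains to identify $\te^*$. On such a path, (ii) with a smaller
exponent controls the mass near zero, so
\begin{equation}\label{full}
\int x^{2\tau}d\mu_n\to\int_0^1x^{2\tau}\diag\{I,R(x)\}\,dx\qquad(\tau>\tau_0).
\end{equation}

Put $z(x)=\log x-\im\pi/2$ and define
\begin{gather*}
K_\kappa(\te)=\re\int_\kappa^1e^{z(x)D_{\te}}\one\one'e^{\bar z(x)D_{\te}}dx,\qquad
E_\kappa(\te)=\re\int_\kappa^1e^{z(x)D_{\te}}R(x)e^{\bar z(x)D_{\te}}dx,\\
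g_\kappa(t)=2t+\log\int_\kappa^1x^{2t}dx .
\end{gather*}
As $\kappa\downarrow0$, $g_\kappa(t)$ increases to $g_0(t)=2t-\log(1+2t)$, read as
$+\infty$ for $t\le-1/2$. The function $g_0$ is positive except at $0$. As in
Shimotsu (2007), we use Oppenheim's inequality in the form
\begin{equation}\label{opp}
\log\det\big(M\odot K_\kappa(\te)\big)+2\sum_r\theta_r
\ge\log\det M+\sum_rg_\kappa(\theta_r).
\end{equation}

A uniform law of large numbers is too coarse for nearly singular matrices. The next
lemma replaces it by a bound with a relative error in the main term.

\begin{lema}\label{sandwich}
For each $\kappa\in(0,1)$ there are numbers $o_n\to0$ such that, for all
$\te\in[-1,1]^q$,
\[
\Gamma_n(\te)\succeq(1-o_n)\,G_n\odot K_\kappa(\te)
+\sigma_n^2\big(E_\kappa(\te)-o_nI\big).
\]
\end{lema}

\begin{proof}
For a real unit vector $\bs c$, put $\bs\chi(z)=e^{zD_{\te}}\bs c$ and
$\bs\phi=U_n'\bs\chi$. Then
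\[
\bs c'\Gamma_n(\te)\bs c\ge\frac1m\sum_{j\ge\kappa m}
\big|\bs\phi(z_j)'\bs w_j+\sigma_n\bs\chi(z_j)'\bs e_j\big|^2,
\]
and
$\|\bs\phi\|^2:=\int_\kappa^1|\bs\phi(z(x))|^2dx=\bs c'(G_n\odot K_\kappa(\te))\bs c$.

Each coordinate of $\bs\phi$ solves $\prod_r(d/dz-\theta_r)\phi=0$. Solutions are
entire and depend continuously on $\te$ and on their initial data, and a nonzero
solution has nonzero norm. The set of pairs formed by $\te$ and initial data of unit
length is compact. Hence, on any fixed disc, $\bs\phi$ and its derivative are bounded
by $C\|\bs\phi\|$, with $C$ independent of $\te$, $\bs c$ and $n$.

The functions $\bs\chi$ and $\bs\phi/\|\bs\phi\|$, for $\bs\phi\ne0$, thus form bounded
equi-Lipschitz families. The convergence (i) on $[\kappa,1]$ is uniform over such
families, and $|z_j-z(j/m)|\le\lambda_m\to0$. Expanding the square, the sum above is
\[
(1+o(1))\|\bs\phi\|^2+o(1)\,\sigma_n\|\bs\phi\|
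+\sigma_n^2\big(\bs c'E_\kappa(\te)\bs c+o(1)\big),
\]
uniformly in $\te$ and $\bs c$. Now use
$2\sigma_n\|\bs\phi\|\le\|\bs\phi\|^2+\sigma_n^2$.
\end{proof}

The formula for $\|\bs\phi\|^2$ also identifies a kernel. For every $\kappa\in(0,1)$,
\begin{equation}\label{kernel}
\bs c\in\ker\big(G_0\odot K_\kappa(\te)\big)\iff
\sum_{r:\,\theta_r=t}c_r\bs u_r=0\ \text{ for every }t .
\end{equation}

\begin{lema}\label{limit}
Let $U_n=U$ and let $G_0$ be irreducible of rank $p$. Suppose that, for each $\te$,
\begin{equation}\label{nondeg}
G_0\odot K_\kappa(\te)+E_\kappa(\te)\ \text{ is nonsingular for all small }\kappa .
\end{equation}
Define
\[
F(\tau)=2q\tau+\lim_{\kappa\downarrow0}\Big[p\log\int_\kappa^1x^{2\tau}dx
+\log\det\big(N'E_\kappa(\tau\one)N\big)\Big]\in(-\infty,\infty].
\]
Then $\te^*=\tau^*\one$ for some $\tau^*$, and $F(\tau^*)\le F(\tau)$ for every
$\tau>\tau_0$ with $\bs d_0+\tau\one\in\Theta$.
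\end{lema}

\begin{proof}
Let $k=q-p$, let $\Delta$ be the product of the nonzero eigenvalues of $G_0$, and put
$b_n=\log(\sigma_n^{2k}\Delta)$. Take $\tau>\tau_0$. By \eqref{full} and $N'U=0$, we
have $\Gamma_n(\tau\one)\to G_0/(1+2\tau)$ and
$\sigma_n^{-2}N'\Gamma_n(\tau\one)N\to N'E_0(\tau\one)N$. Fischer's inequality,
applied to the range and the kernel of $G_0$, gives
\begin{equation}\label{upper}
\limsup\,[L_n(\tau\one)-b_n]\le F(\tau)<\infty .
\end{equation}

Now choose $\kappa$ so that \eqref{nondeg} holds at $\te^*$. Put
$A_n=G_0\odot K_\kappa(\hte)$ and $B_n=E_\kappa(\hte)$, with limits $A$ and $B$. For
large $n$ we have $A_n+\sigma_n^2B_n\succeq\sigma_n^2I/C$, so Lemma \ref{sandwich}
gives $\Gamma_n(\hte)\succeq(1-o(1))(A_n+\sigma_n^2B_n)$.

By the Cauchy--Binet formula, $\det(A_n+sB_n)$ is a polynomial in $s$ with nonnegative
coefficients. Let $k'=\dim\ker A$. The coefficient of $s^{k'}$ converges to the
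product $\Delta'$ of the nonzero eigenvalues of $A$ and the determinant of $B$
compressed to $\ker A$. By \eqref{nondeg}, $\Delta'>0$. Thus
\[
\det\Gamma_n(\hte)\ge(\Delta'-o(1))\,\sigma_n^{2k'} .
\]
If $\te^*$ is not a multiple of $\one$, then \eqref{kernel} and irreducibility give
$k'<k$. In that case $L_n(\hte)-b_n\to\infty$, which contradicts \eqref{upper} for a
small $\tau>0$. Hence $\te^*=\tau^*\one$, $k'=k$ and
$A=G_0\int_\kappa^1x^{2\tau^*}dx$. Letting $\kappa\downarrow0$ gives
$\liminf[L_n(\hte)-b_n]\ge F(\tau^*)$. Comparison with \eqref{upper} ends the proof.
\end{proof}

\subsubsection*{Proof of Theorem \ref{threshold}:}

For $s>0$ we have $\bs\xi_j\bs\xi_j^*\preceq(1+s)U_n\bs w_j\bs w_j^*U_n'
+(1+1/s)m^{-1}\bs e_j\bs e_j^*$. So \eqref{full} gives, for $\tau>0$ and large $n$,
\begin{equation}\label{up2}
\Gamma_n(\tau\one)\preceq\frac{1+2s}{1+2\tau}\,G_n+\frac{C_{s,\tau}}mI .
\end{equation}
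By \textbf{A3}, $L_n(\hte)\le L_n(\tau\one)$ for small $\tau>0$.

(a) If $m\gamma_n\to\infty$, then \eqref{up2} with $s\downarrow0$ gives
$\limsup[L_n(\tau\one)-\log\det G_n]\le qg_0(\tau)$. By Schur's inequality,
$G_n\odot K_\kappa(\te)\succeq\gamma_nI/C$. So Lemma \ref{sandwich} gives
$\Gamma_n(\hte)\succeq(1-o(1))G_n\odot K_\kappa(\hte)$. By \eqref{opp},
$\sum_rg_\kappa(\theta_r^*)\le qg_0(\tau)$. Letting $\kappa\downarrow0$ and
$\tau\downarrow0$ shows that $\te^*=0$.

(b) Let $m\gamma_n\le C_0$. Take a path on which Lemma \ref{edge}(b) holds, and
suppose that $\te^*=0$. Given $\beta>1$, choose $\kappa\le1/2$ so that
$E_\kappa(0)-\beta I$ is positive definite on $\ker G_0$. Then
$E_\kappa(0)-\beta I+tG_0$ is positive definite for some $t>0$. Since
$G_n\odot K_\kappa(\hte)\to(1-\kappa)G_0$, for large $n$ we have
\[
E_\kappa(\hte)-o_nI\succeq\beta I-2t\,G_n\odot K_\kappa(\hte).
\]
The diagonal entries of $K_\kappa(\hte)$ eventually lie in $[1/4,2]$. Lemma
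\ref{sandwich} now gives
\[
\Gamma_n(\hte)\succeq\frac12G_n\odot K_\kappa(\hte)+\frac\beta mI
\succeq\frac12\Big(G_n+\frac\beta mI\Big)\odot K_\kappa(\hte).
\]
By Oppenheim's inequality,
\[
\det\Gamma_n(\hte)\ge8^{-q}\det\Big(G_n+\frac\beta mI\Big)
\ge8^{-q}\,\frac{C_0+\beta}{C_0+1}\,\det\Big(G_n+\frac1mI\Big).
\]
On the other hand, \eqref{up2} and minimality give
$\det\Gamma_n(\hte)\le C\det(G_n+I/m)$, with $C$ independent of $\beta$. This is a
contradiction for large $\beta$. So no subsequential limit law of $\hte$ has an atom
at $0$, which is (b). The final assertion follows from (a), and from (b) applied
along a subsequence. \qed

\subsubsection*{Proof of Theorem \ref{random}:}

We first check \eqref{nondeg}. The kernels of the matrices there decrease as
$\kappa\downarrow0$. If it fails, some $\bs c\ne0$ therefore belongs to all of them.
Let $t$ be the smallest $\theta_r$ with $c_r\ne0$, and let $\bs c^\circ$ be the
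restriction of $\bs c$ to $\{r:\theta_r=t\}$. By \eqref{kernel},
$\bs c^\circ\in\ker G_0$. Also $\sum_rc_re^{\theta_rz(x)}Z_r(x)=0$ almost everywhere,
so $|(\bs c^\circ)'\bs Z(x)|\le Cx^\beta|\bs Z(x)|$ for some $\beta>0$. The right side
is square integrable on $(0,1]$, contradicting Lemma \ref{edge}(b).

So Lemma \ref{limit} applies. By Lemma \ref{edge}, $F=\infty$ on $(-\infty,0]$, while
on $(0,\infty)$ it is finite, equals \eqref{F}, and tends to infinity at $0$. By the
Cauchy--Binet formula for integrals, the determinant in \eqref{F} is the Laplace
transform of a positive measure, so its logarithm is convex. Hence $F$ is strictly
convex and has a unique minimizer in $(0,\bar\tau]$. This proves the convergence in
law.

It remains to find the support. Let $k=q-p$ and
$0<\tau_1-\epsilon<\tau_1+\epsilon<\bar\tau$. Regard $N'\bs Z$ as a centered Gaussian
element of the real Hilbert space $L^2((0,1],x^{2(\tau_1-\epsilon)}dx;\mathbb C^k)$.
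Its support $\mathcal S$ is the closed subspace spanned by the functions obtained
when $d\bs W(y)$ in \eqref{Z} is replaced by $\bs ag(y)\,dy$, with $\bs a\in\R^q$ and
$g$ real and square integrable. For $-1/2<\beta<-\delta$, Fubini's theorem and the
beta integral give
\[
\int_0^\infty\psi_d(xy)\,y^{-\beta-1}dy
=\Gamma(-\beta)\,\frac{\sin\pi d}{\sin\pi(d-\beta)}\,e^{\beta z(x)},
\]
and the integral of the modulus is at most $Cx^\beta$. Truncating $y^{-\beta-1}$ and
passing to the limit, we find that
\[
e^{\beta z(\cdot)}P(\beta)\bs a\in\mathcal S,\qquad\text{where }
P(\beta)=N'\diag\Big\{\frac{\sin\pi d_r^0}{\sin\pi(d_r^0-\beta)}\Big\}U .
\]
After multiplication by $\prod_r\sin\pi(d_r^0-\beta)$, this element is a
real-analytic function of $\beta\in(-1/2,\infty)$, so it stays in $\mathcal S$. The
matrix $P$ has period 2, and $e^{2z(x)}=-x^2$. We may therefore multiply
$e^{\beta z(x)}P(\beta)\bs a$ by any real even polynomial without leaving
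$\mathcal S$. By density, the same holds for the indicator of any interval.

The vectors $P(\beta)\bs a$ with $-1/2<\beta<-\delta$ span $\R^k$. Indeed, if $\bs y$
is orthogonal to all of them, analytic continuation to the poles of $P$ shows that
$\bs c=N\bs y$ satisfies \eqref{groups}, so $\bs y=0$ as before. Choose a basis
$P(\beta_i)\bs a_i$, $i=1,\dots,k$. Define $x_0\in(0,1)$ by
$k\log(1/x_0)=q-p/(1+2\tau_1)$, and take disjoint intervals $I_1,\dots,I_k$ near
$x_0$. For the element $\sum_i1_{I_i}(x)e^{\beta_iz(x)}P(\beta_i)\bs a_i$ of
$\mathcal S$, the function \eqref{F} equals
\[
2q\tau-p\log(1+2\tau)+\sum_{i=1}^k\log\int_{I_i}x^{2\tau+2\beta_i}dx+\text{constant}.
\]
As the intervals shrink to $x_0$, its increments tend to those of
$2q\tau-p\log(1+2\tau)+2k\tau\log x_0$, which has a strict minimum at $\tau_1$. So
$F(\tau_1\pm\epsilon)>F(\tau_1)$ at some point of $\mathcal S$. These inequalities
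persist on a neighborhood of that point, and hence hold with positive probability.
By convexity they imply $|\tau^*-\tau_1|<\epsilon$. \qed

\subsubsection*{Proof of Theorem \ref{coint}:}

The matrix in \eqref{nondeg} dominates
$\kappa^{2b}(T_1T_1'+T_2T_2')\odot K_\kappa(\te)$, which is positive definite. So
Lemma \ref{limit} applies. Since $N'T_2$ is nonsingular, $F=\infty$ for
$\tau\le-1/2$, and otherwise
\[
F(\tau)=2q\tau-p\log(1+2\tau)-(q-p)\log(1+2b+2\tau)+\text{constant}.
\]
This function is strictly convex. Its derivative is positive at $0$ and negative just
to the right of $\max(-b,-1/2)$. Its minimizer is thus $\tau_b\in(-b,0)$. Finally,
$(d+\tau_b)\one\in\Theta$, because $d\one$ and $(d-b)\one$ belong to $\Theta$. \qed

\subsubsection*{Proof of Theorem \ref{clt}:}

The outline follows Robinson (1995) and Shimotsu (2007), but the errors must
withstand multiplication by $M_n^{-1}$. Call a sequence \emph{negligible} if it is
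$O_\P(\eta_n^c)$ for some $c>0$. By \textbf B, a negligible sequence times any power
of $\|M_n^{-1}\|$ is negligible.

\emph{Step 1: uniform approximation.} Let $\|\te\|_\infty\le1/4$. The entries of
$\Gamma_n(\te)$ and of its first three derivatives are real parts of weighted
averages of entries of $\bs\xi_j\bs\xi_j^*$. The weights are $O((j/m)^{-2/3})$, with
increments $O(j^{-1}(j/m)^{-2/3})$. Summation by parts, Lemma \ref{dft}(b) and a
Riemann sum approximation show that $\Gamma_n(\te)-M_n\odot K_0(\te)$ and its first
three derivatives are uniformly $O_\P(m^{-1/3}+\lambda_m)$, hence negligible.

In the same way, for fixed $\kappa>0$, the part of $\Gamma_n(\te)$ with
$j\ge\kappa m$ differs negligibly from $M_n\odot K_\kappa(\te)$, uniformly on
$[-1,1]^q$. By Schur's inequality, the approximating matrices have inverses of norm
at most $C\|M_n^{-1}\|$. The approximations therefore carry over to
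log-determinants and, in the first case, to their derivatives.

\emph{Step 2: consistency.} By monotone convergence and compactness, there is
$\kappa>0$ for which $\sum_rg_\kappa(\theta_r)$ has a positive minimum on
$1/4\le\|\te\|_\infty\le1$. Dropping the terms $j<\kappa m$ can only decrease
$\det\Gamma_n$, and $L_n(0)-\log\det M_n$ is negligible. So \eqref{opp} gives
$\P(\|\hte\|_\infty<1/4)\to1$. On $[-1/4,1/4]$ we have $g_0(t)\ge t^2/2$. Hence
\eqref{opp} with $\kappa=0$ shows that $\hte$ is negligible.

\emph{Step 3: the Hessian.} Direct integration gives
\[
e^{\theta_r+\theta_s}K_0(\te)_{rs}
=\frac{e^{\theta_r+\theta_s}\cos\frac\pi2(\theta_r-\theta_s)}{1+\theta_r+\theta_s}
=1+\frac12(\theta_r+\theta_s)^2-\frac{\pi^2}8(\theta_r-\theta_s)^2+O(|\te|^3).
\]
The rows of $M\odot M^{-1}$ sum to one. It follows that $\log\det(M\odot K_0(\te))$
has Hessian $\Sigma(M)$ at $0$. By Steps 1 and 2, $\nabla^2L_n-\Sigma(M_n)$ is
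negligible, uniformly on the segment from $0$ to $\hte$.

\emph{Step 4: the score.} Put $\nu_j=z_j+\ell_m$. Then $\sum_j\re\nu_j=0$ and
$|\nu_j|\le C(1+\log(m/j))$. Let $\bs a\in\R^q$ be nonrandom and bounded; it may
depend on $n$. We have
\[
\sqrt m\,\bs a'\nabla L_n(0)=2\tr\Big[\Gamma_n(0)^{-1}D_{\bs a}\,
\frac1{\sqrt m}\sum_j\re(\nu_j\bs\xi_j\bs\xi_j^*)\Big].
\]
By Lemma \ref{dft}(a) and \eqref{bessel}, $\sum_j\nu_j\bs\rho_j\bs v_j^*$ has mean
$O(m^\delta)$ and variance $O(\log^3m)$, and so does
$\sum_j\nu_j\bs v_j\bs\rho_j^*$. By the Cauchy--Schwarz inequality, the other terms of
$\sum_j\nu_j(\bs\xi_j\bs\xi_j^*-\bs v_j\bs v_j^*)$ have expected norm
$O(\log^2m+\eta_n^c\sqrt m+m^\delta)$. Moreover,
$m^{-1/2}\sum_j\re(\nu_j\bs v_j\bs v_j^*)$ has mean zero and bounded variance. Hence
$\sqrt m\,\bs a'\nabla L_n(0)$ differs negligibly from
\[
Q_n(\bs a)=\frac1{\sqrt m}\sum_j\bs v_j^*B_j\bs v_j,\qquad
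B_j=\nu_jM_n^{-1}D_{\bs a}+\bar\nu_jD_{\bs a}M_n^{-1}.
\]
Write $Q_n(\bs a)=\sum_{s,t}\eps_s'A_{st}\eps_t$, where
\[
A_{st}=\frac1{n\sqrt m}\,U_n'h(s/n)
\re\Big[\sum_jB_je^{\im(t-s)\lambda_j}\Big]h(t/n)U_n .
\]
The block matrix $A$ is symmetric, and $A_{tt}=0$ because $\sum_j\re B_j=0$. Its
operator norm is at most $Cm^{-1/2}\max_j\|B_j\|$, which is negligible.

\emph{Step 5: the variance.} Since $A_{tt}=0$, the form $Q_n(\bs a)$ is centered with
variance $2\tr A^2$, exactly as for Gaussian innovations. Put
$\widehat J_l=n^{-1}\sum_tJ_n(t/n)e^{\im t\lambda_l}$. The variance is then
\[
\frac1m\sum_{j,l=1}^m\Big[\tr(B_j\widehat J_{j-l}B_l\widehat J_{l-j})
+\tr(B_j\widehat J_{j+l}\overline{B_l}\widehat J_{-j-l})\Big].
\]
By \textbf D, $\|\widehat J_l\|\le C/(1+|l|)$ for $|l|\le n/2$. Also
$|\nu_j-\nu_l|\le C|j-l|/\min(j,l)$. We now drop the second trace, replace $B_l$ by
$B_j$ in the first, and extend the sum over $l$ to all residues modulo $n$. Each
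operation costs $O(\|M_n^{-1}\|^2m^{-1}\log^3m)$. By Parseval's identity, what
remains is $(mn)^{-1}\sum_{j,t}\tr[(B_jJ_n(t/n))^2]$.

Let $B(x)$ be defined like $B_j$, with $\nu(x)=1+z(x)$ in place of $\nu_j$. The last
sum differs negligibly from
\begin{equation}\label{var}
\int_0^1\!\!\int_0^1\tr\big[(B(x)J_n(y))^2\big]dx\,dy=\bs a'\Omega_n\bs a .
\end{equation}
The equality follows on expanding the square, since $\int_0^1|\nu|^2=1+\pi^2/4$ and
$\int_0^1\nu^2=1-\pi^2/4$.

\emph{Step 6: the limit law.} Fix $\bs c\in\R^q$ and take
$\bs a=-\Sigma(M_n)^{-1}\bs c$, which is bounded because $\Sigma(M_n)\succeq4I$. By
\textbf{A3} and Step 2, $\nabla L_n(\hte)=0$ with probability tending to one. Steps
3--5 then give $\sqrt m\,\bs c'\hte=Q_n(\bs a)+o_\P(1)$ and
$2\tr A^2\to\bs c'\Xi\bs c$.

We finish with Lindeberg's replacement method, as in Rotar' (1979). The form $Q_n$ is
affine in each $\eps_t$. Replacing the $\eps_t$ one at a time by standard Gaussian
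vectors changes its characteristic function at a fixed point by at most
\[
C\sum_t\Big(\sum_s\|A_{st}\|^2\Big)^{3/2}\le C\|A\|_{\rm op}\tr A^2\to0 .
\]
For Gaussian innovations, $Q_n$ is a weighted sum of independent centered $\chi^2_1$
variables whose largest weight tends to zero. It therefore converges in law to
$\mathcal N(0,\bs c'\Xi\bs c)$. \qed

\subsubsection*{Proof of Corollary \ref{iff}:}

If the tapers are linearly independent, left-continuity makes their Gram matrix
positive definite. By \eqref{schur}, $M_n$ has a nonsingular limit. Thus \textbf B
holds, $\Xi_n$ converges, and Theorem \ref{clt} applies.

Conversely, let $\sum_rc_rh_r=0$ with $\bs c\ne0$, and let all coordinates of
$\bs X_t$ be the same ARFIMA process. Then $\bs c'\bs w_T=0$, so
$\det\widehat G(d\one)=0$ for every $d$. Every point on the diagonal of $\Theta$ is
then a minimizer. \qed

\subsubsection*{Proof of Theorem \ref{stair}:}

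By \eqref{ridge}, $\|M_n^{-1}\|\le Cs_n^{-2}$, so \textbf B holds. The function $J_n$
is constant on $q$ intervals of equal length and has average $M_n$. Hence
$J_n(y)\preceq qM_n$, and $\tr[(BJ_n)^2]\le q\tr[BJ_nBM_n]$ for Hermitian $B$. With
$M_n$ in place of $J_n$, the integral \eqref{var} equals $\bs a'\Sigma(M_n)\bs a$.
Integrating the inequality therefore gives $\Omega_n\preceq q\Sigma(M_n)$, that is,
\begin{equation}\label{dom}
\Xi_n\preceq q\,\Sigma(M_n)^{-1}\preceq(q/4)I .
\end{equation}
Theorem \ref{clt}, applied along subsequences, gives the rate. If $U_n=U$, the
entries of $\Xi_n$ are bounded rational functions of $s_n$, so they converge. In case
(a), $J_n\to G_0$ uniformly, so $\Omega_n\to\Sigma(G_0)$.

For (b), rescale the coordinates so that $|\bs u_r|=1$. This changes neither $\hd$ nor
$\Xi_n$. By \eqref{ridge},
\[
M_n^{-1}=qs_n^{-2}\Pi+G_0^++o(1),\qquad
M_n\odot M_n^{-1}\succeq qs_n^{-2}\,G_0\odot\Pi,
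\]
where $G_0^+$ is the Moore--Penrose inverse. The form
$\bs a'(G_0\odot\Pi)\bs a=\tr(\Pi D_{\bs a}G_0D_{\bs a}\Pi)$ vanishes only if
$D_{\bs a}$ preserves $\ker G_0$. In that case $\ker G_0$ splits along the level sets
of $\bs a$, and irreducibility makes $\bs a$ a multiple of $\one$. Since
$\Sigma(M_n)\one=4\cdot\one$, we obtain $\Sigma(M_n)^{-1}\to\one\one'/(4q)$. By
\eqref{dom}, $\Xi=\sigma^2\one\one'$, where
\[
q^2\sigma^2=\lim\frac{\one'\Omega_n\one}{16}
=\lim\frac14\int_0^1\tr\big[(U'h(y)M_n^{-1}h(y)U)^2\big]dy .
\]
On the $r$-th interval, $h(y)U$ is $U$ with $s_n\bs u_r'$ added to its $r$-th row.
Since $\Pi U=0$, the matrix $U'hM_n^{-1}hU$ converges there to
$U'G_0^+U+q\Pi_{rr}\bs u_r\bs u_r'$. The first term is an orthogonal projector of
rank $p$ that fixes $\bs u_r$. The trace of the square is therefore
$p+2q\Pi_{rr}+q^2\Pi_{rr}^2$. Averaging over $r$ and using $\tr\Pi=q-p$ gives the
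formula for $\sigma^2$.

If $p=1$, then $\Pi_{rr}=1-1/q$ and $\sigma^2=1/4$. If $p\ge2$, then
$\sum_r\Pi_{rr}^2\le q-p$ gives $4q^2\sigma^2\le q^2-q(p-2)-p<q^2$. \qed

\end{document}
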